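# Identifiable Representations Need a Shared Seed: Sharp Limits and an Application to Heterogeneous Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional representations of covariates make conditional average treatment effects (CATEs) easier to estimate. To be interpreted or reused, a representation should be identifiable: separate training runs should converge to the same answer, at least up to a linear map. We prove that, without auxiliary information, this cannot be guaranteed unless the runs share randomness. For every learner that maps $d$ covariates to $k<d$ features, and every sample size $n$, there is a well-separated latent class model with a class contrast of which one run linearly explains at most a fraction $k/d$ in another. This is the exact minimax value, and independent random projections attain it. An obstruction persists on connected smooth surfaces. We then quantify what a shared seed buys. With $L$ seed values and fixed $k<d$, the minimax probability that two unaligned runs disagree on a two-class model has order $\min\{1,\,d/L+(d/n)^{k/2}\}$, up to a logarithm in the first term.

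## 1 Introduction

The CATE describes how the benefit of a treatment varies between individuals. Estimating it from observational data calls for many covariates, and nonparametric estimators deteriorate quickly as covariates are added. When a few latent variables generate the covariates, a natural remedy is to learn a low-dimensional representation first.

Zhang, Berrevoets and van der Schaar [2022] asked for more. They wanted the representation to be identifiable, without the labels or time indices that most identifiability theory requires. They proposed an energy-based model (EBM) with a frozen random matrix. They tested it by training it several times with that matrix held fixed and correlating the results.

Their proposal raises a question about all methods. Is there a sample size at which some learner is guaranteed to return an informative, low-dimensional representation that other runs reproduce? Known impossibility results do not settle this. They show that the *true* latent variables cannot be recovered, whereas here any representation will do. Nor is it clear whether a frozen random matrix is only a convenience.

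**Contributions.** We show that shared randomness is necessary, and we determine how much is needed.

- With $L$ seed values, the best guaranteed linear $R^2$ between two runs is $kL/d$ at every sample size (Theorem 3.2). Without a seed, not even one dimension can be removed. On smooth connected surfaces, too, the latent dimension does not bound the dimension required (Theorem 3.3).
- Without alignment, we give the minimax trade-off between seeds, samples and dimensions (Theorems 3.5 and 4.1). Without a seed, some feature of $m$ equally likely classes can be learnt reproducibly in fewer than $d$ dimensions exactly when $m$ is not a prime power (Proposition 3.6).
- Conversely, a frozen Gaussian vector makes a general network and objective exactly identifiable, uniformly over distributions (Proposition 4.2).

Section 6 draws the consequence for CATE estimation. All proofs are in Appendix A.

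## 2 Setup

Each individual has covariates $X\in\mathbb R^d$ with $d\ge2$, a binary treatment $A$, and potential outcomes $Y(0),Y(1)$. We use the form of latent model simulated by Zhang et al.

**Assumption 2.1.** We have $X=g(U)+\xi$, where $U\in\mathbb R^{d^*}$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $(U,A,Y(0),Y(1))$.

Write $G$ for the law of $g(U)$, and $\tau(U)=\mathbb E[Y(1)-Y(0)\mid U]$ for the CATE. Let $\mathcal G_m(s)$ be the set of uniform laws on $m$ points at mutual distances at least $2s$. These are latent class models, and they satisfy the assumption with $d^*=1$. When $s$ is large the classes are easy to recover. Numbering them then gives an almost lossless one-dimensional representation.

**Definition 2.2 (Learner).** A learner is a measurable rule that maps a sample $X_1,\dots,X_n$, a *seed* $\omega$ and private randomness to an encoder $f:\mathbb R^d\to\mathbb R^k$. The three inputs are independent. We require only that $|f(x)|\le C_n(1+|x|)$, for a constant $C_n$ of the learner's choice. The seed takes $L$ values, and $L=\infty$ allows an arbitrary seed. The learner is *seedless* if $L=1$.

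*Two runs* $f,f'$ use the same seed, with independent samples and independent private randomness. A fresh random initialization is private randomness. A random matrix frozen across runs is a seed.

**Why ask for a guarantee?** Identifiability one distribution at a time is easy to arrange on $\mathcal G_m(s)$: number the classes in the lexicographic order of their centres. This convention offers no sample size at which runs must agree. We therefore study the worst case over $G$ at a given $n$, as for any other statistical guarantee.

## 3 Limits

We begin with identifiability up to a linear map. Put $\bar f(z)=\mathbb E f(z+\xi)$. For distinct points $z,z^\circ$ in the support of $G$, the two runs give the *contrasts*
$$\Delta=\bar f(z)-\bar f(z^\circ),\qquad \Delta'=\bar f'(z)-\bar f'(z^\circ).$$
Additive constants cancel in these differences. An *alignment* is a random $k\times k$ matrix $M$, which may depend on both runs and on $G$.

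**Definition 3.1 (Linear reproducibility).** Let
$$R^2(z,z^\circ)=1-\frac{\mathbb E|\Delta'-M\Delta|^2}{\mathbb E|\Delta'|^2},\qquad \rho(G)=\sup_M\ \inf_{z\ne z^\circ}R^2(z,z^\circ).$$
If the denominator vanishes, the learner has erased the contrast and we set $R^2=0$.

Suppose that the runs converge in mean square, up to invertible affine maps of bounded distortion, to a representation that separates the classes. Then $\rho(G)\to1$. The criterion is lenient, since it allows an oracle alignment and ignores noise within classes.

**Theorem 3.2.** *Let $m\ge2$, $s>0$ and $r=\min\{d,\lfloor m/2\rfloor\}$. For every $n$ and every learner, there are $G\in\mathcal G_m(s)$ and $r$ disjoint pairs of classes such that every alignment satisfies*
$$\sum_{i=1}^rR^2(\text{pair } i)\le kL. \tag{1}$$
*Moreover, if $m\ge2d$, $L$ divides $d$ and $kL\le d$, then for every $n$,*
$$\sup_{\text{learners}}\ \inf_{G\in\mathcal G_m(s)}\rho(G)=\frac{kL}{d}.$$

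For $L=1$, the optimal learner ignores the data and draws a fresh random projection in each run. No architecture, objective, sample size or signal strength improves on it. A guarantee of $\rho\to1$ needs at least $\log_2(d/k)$ shared bits.

The proof gives three further statements.

- The first run may be replaced by *any* $K$-dimensional encoder that is independent of the second given the seed. The bound in (1) becomes $KL$. This covers a fixed population-level target, and also alignments that are linear in $K$ nonlinear features of $f$.
- The sample may contain auxiliary variables, such as the pair index, if their law is the same for both classes of each pair.
- The bad model depends on $n$, but it stays in a fixed compact family. So convergence cannot even be locally uniform.

The idea is to place the classes at $c_i\pm sv_i$, with unit vectors $v_i$. Reversing $v_i$ leaves the data distribution unchanged and reverses the $i$-th contrast. The expected inner product of two contrasts is continuous in the directions, however discontinuous the learner may be. A Borsuk–Ulam argument then finds directions at which all $r$ contrasts are uncorrelated, and $k$ features cannot explain more than $k$ of them.

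The obstruction does not depend on a discrete latent variable.

**Theorem 3.3.** *Let $r\ge1$ and $d\ge4^r$. There is a compact connected surface with boundary, carrying a smooth positive density, and a compact family of smooth embeddings of it in $\mathbb R^d$, with the following property. For every $n$ and every learner, some embedding in the family has $\rho(G)\le kL/r$.*

Here $d^*=2$, and curvature and density are controlled uniformly over the family. Yet a seedless learner needs $k\ge\lfloor\log_4d\rfloor$.

We turn to the stricter goal of Zhang et al., which is agreement with no linear alignment. Let $X,X^\circ$ be the covariates of two independent test individuals from the same class. Write $\operatorname{sd}(f)^2=\mathbb E|f(X)-\mathbb Ef(X)|^2$.

**Definition 3.4 (Agreement).** With expectations over the test individuals only, let
$$S=\frac{\mathbb E\langle f(X)-\mathbb Ef(X),\ f'(X^\circ)-\mathbb Ef'(X^\circ)\rangle}{\operatorname{sd}(f)\operatorname{sd}(f')},$$
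and let $S=0$ if the denominator vanishes.

This is a correlation between runs. Using two individuals gives no credit for reproducing noise. Consider the *two-class model*
$$X=3Uv+\xi,\qquad U\text{ uniform on }\{\pm1\},\quad v\in S^{d-1}. \tag{2}$$
Let $p^*=\inf_{\text{learners}}\sup_v\mathbb P(S<1/2)$. Below, $c_k$ and $C_k$ are positive constants depending only on $k$, and $C$ is absolute.

**Theorem 3.5.** *For $k<d$ and all $n$ and $L$,*
$$p^*\ \ge\ \max\Big\{\tfrac13\min\big(1,\tfrac{d}{2kL}\big),\ \ c_k\min\big(1,(d/n)^{k/2}\big)\Big\}.$$
*The second bound also holds on average over a uniformly random $v$.*

One might suspect that these results only restate the interchangeability of class labels. The next result shows that interchangeability alone does not decide what can be learnt.

**Proposition 3.6.** *Consider seedless learners and $m\ge2$.*

*(a) If $m$ is a prime power, there is a compact subset of $\mathcal G_m(s)$ on which, for every $n$, every learner with $k<d$ has $\mathbb ES=0$ for some $G$.*

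*(b) Otherwise, let $k=d-1$ and $\epsilon>0$, and let $s$ be large enough in terms of $m$ and $\epsilon$. For every compact subset of $\mathcal G_m(s)$, some learner has $\mathbb ES\ge1-\epsilon$ throughout that subset for all large $n$.*

With five or seven classes, no feature is guaranteed to be reproducible. With six, some feature is, although it need not separate every pair of classes.

## 4 Method

We first attain Theorem 3.5. Let $\hat v$ be a leading unit eigenvector of $n^{-1}\sum_iX_iX_i^\top$. Take a $k\times d$ matrix $B$ as the seed, and set
$$f(x)=\operatorname{sign}\langle\hat v,x\rangle\,\frac{B\hat v}{|B\hat v|}, \tag{3}$$
with $f=0$ if $B\hat v=0$. This encoder does not depend on the sign of $\hat v$.

**Theorem 4.1.** *In model (2), there are matrices $B_1,\dots,B_L$ such that (3), with $B$ uniform among them, satisfies*
$$\sup_v\mathbb P(S<1/2)\le C\,\frac{d\log(2L)}{L}+C_k\Big(\frac dn\Big)^{k/2}.$$
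*If $B$ has independent standard normal entries, the first term is absent.*

So each extra dimension reduces the optimal failure probability by a factor of order $\sqrt{d/n}$, until the number of seeds becomes the bottleneck.

Freezing a random vector also works far beyond this model. Let the weights of a network range over a compact set $\Theta\subset\mathbb R^p$. Let $\mathcal L_G$ be any continuous population objective. Suppose that its continuous empirical version satisfies
$$\mathbb E\sup_\theta|\mathcal L_n(\theta)-\mathcal L_G(\theta)|\le\epsilon_n$$
for all $G$ under consideration. Draw a seed $b\sim\mathcal N(0,I_p)$, fix $\sigma>0$, and compute
$$\hat\theta\in\arg\min_{\theta\in\Theta}\{\mathcal L_n(\theta)-\sigma\langle b,\theta\rangle\}.$$
Write $W=\mathbb E\sup_{\theta\in\Theta}\langle b,\theta\rangle$ for the Gaussian width of $\Theta$.

**Proposition 4.2.** *For every $G$ and almost every $b$, the function $\mathcal L_G-\sigma\langle b,\cdot\rangle$ has a unique minimizer $\theta_G(b)$. Moreover,*
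$$\mathbb E|\hat\theta-\theta_G(b)|\le\sqrt{8\pi\epsilon_nW/\sigma},\qquad \mathbb E\mathcal L_G(\hat\theta)-\min_\Theta\mathcal L_G\le2\epsilon_n+\sigma W.$$

With $\sigma=(\epsilon_n/W)^{1/3}$, both bounds vanish with $\epsilon_n$, uniformly in $G$. No convexity is needed, and the network may be overparameterized. The statement concerns global minimizers and makes no claim about computation.

## 5 Related works

**Identifiability theory.** Khemakhem et al. [2020] and Roeder et al. [2021] prove linear identifiability from conditioning variables or labels. Kivva et al. [2022] dispense with auxiliary information for mixture priors and piecewise affine decoders. Nelson et al. [2026] study near-identifiability across retrainings. Wu [2026] proves stability when symmetry-breaking conditions hold with a margin. Our results show that no choice of learner makes such restrictions on the model dispensable in a uniform guarantee.

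On the negative side, Hyvärinen and Pajunen [1999] and Locatello et al. [2019] rule out recovery of the true latent variables. Nielsen et al. [2025] show, for softmax models, that nearly equal distributions can have dissimilar representations. Xu and Kanan [2026] study symmetries that obstruct geometry-only alignment, and Shi et al. [2026] observe that ties can prevent exact agreement. Theorem 3.2 covers every learner, allows an oracle alignment, and gives the exact value. We know of no earlier result of this kind.

**Replicability.** Impagliazzo et al. [2022] use shared randomness to make two runs return identical outputs. Dixon et al. [2023] and Chase et al. [2024] give topological lower bounds in that setting. Hopkins et al. [2025] study relaxations for classification. Identical outputs require a seed even for the mean of a coin, whereas approximate agreement on a mean does not. We ask only for approximate agreement and find that dimension reduction still needs a seed.

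**Topology and perturbation.** The sign obstruction for $k=1$ is folklore. Ellis [1991] studies unavoidable singularities in plane fitting. Dym et al. [2024], the closest work in spirit, rule out continuous canonical forms and repair them with weighted frames. Syed et al. [2026] use the Borsuk–Ulam theorem to bound the width of set networks.

Several of our tools are borrowed. Lemma A.1 is known [Fadell and Husseini, 1988; Ramos, 1996], and its use to force orthogonality recalls Rattray [1954]. Lemma A.3 is a weak Lipschitz relative of the waist inequality of Gromov [2003]. The topological content of Proposition 3.6 is due to Blagojević and Ziegler [2014]. Prime powers also govern symmetry breaking in distributed computing [Castañeda and Rajsbaum, 2010]. Proposition 4.2 adapts the idea that a random linear perturbation makes minimizers unique and stable [Kim and Pollard, 1990; Agarwal et al., 2019; Suggala and Netrapalli, 2020].

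## 6 Application

A CATE learner that is refitted on each new encoder can be consistent without identifiability. Identifiability matters when an effect model is reused.

Suppose that two sites serve population (2), with $\tau(U)=U$. Each trains its own encoder. The second site also runs a trial and publishes an effect model $h'(y)=\langle w',y\rangle+a'$, with $\mathbb E|w'|<\infty$. The first site applies $h'$ to its own representation.

**Corollary 6.1.** *For every seedless learner with $k<d$ and all sample sizes, there is a direction $v$ such that*
$$\mathbb E\big[(h'(f(X))-\tau(U))^2\big]\ge1.$$

This is the error of ignoring the covariates altogether. By contrast, take (3) with $k=1$ and a shared Gaussian $B$. By the proof of Theorem 4.1, the two sites code the classes in the same way except with probability $O(\sqrt{d/n})$.

There is no conflict with the partial identifiability proved by Zhang et al., which holds for each fixed orthogonal matrix $B$. At their population optimum, all $k$ heads equal the covariate density $p_X$. Hence $B^\top f(x)=-\log p_X(x)\,\mathbf 1+\text{const}$, and
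$$f(x)=-\log p_X(x)\,B\mathbf 1+\text{const}.$$
In model (2) the density is even, so this representation is independent of $U$. It is identifiable, but it has lost the effect modifier.

## 7 Conclusions

Without auxiliary information or a shared seed, a learner cannot guarantee a representation that is low-dimensional, informative and reproducible, even up to a linear map. A shared seed restores the guarantee, and we have quantified the exchange between seeds, samples and dimensions.

The seedless bounds are worst-case statements and do not exclude convergence at a typical fixed distribution. Two gaps remain: the logarithm in Theorem 4.1, and the dimension needed on connected surfaces, which lies between $\lfloor\log_4d\rfloor$ and $d$.

## A Proofs

We use the Borsuk–Ulam theorem in the following form: a continuous odd map $S^{d-1}\to\mathbb R^j$ with $j<d$ has a zero. Three supporting lemmas are proved in Section A.8.

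We also use a continuity fact. By the growth bound in Definition 2.2, the functions $\bar f$ are bounded and Lipschitz on each bounded set, uniformly over the learner's outputs. In every family below, the law of the sample is continuous in total variation. Hence expectations of values of $\bar f$, and of their inner products, at continuously moving points are continuous in the parameters.

### A.1 Proof of Theorem 3.2

**Step 1: the bound.** Put $c_i=4si\,e_1$. For $v\in(S^{d-1})^r$, let $G_v$ be uniform on the $2r$ points $c_i\pm sv_i$, $i\le r$, together with the $m-2r$ points $c_{r+1},\dots,c_{m-r}$. Then $G_v\in\mathcal G_m(s)$, and $G_v$ does not change when any $v_i$ is reversed. Define
$$\Delta_i=\bar f(c_i+sv_i)-\bar f(c_i-sv_i),\qquad\Gamma_{ij}(v)=\mathbb E_v\langle\Delta_i,\Delta_j\rangle.$$

For $i<j$, the function $\Gamma_{ij}$ is continuous, odd in $v_i$ and in $v_j$, and even in the other variables. The index $j$ is the larger element of $j-1\le d-1$ pairs. By Lemma A.1, there is a $v$ at which $\Gamma(v)$ is diagonal.

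Pairs with $\Gamma_{ii}(v)=0$ contribute zero to (1). Apply Lemma A.2 to the two matrices whose columns are the remaining contrasts of the two runs. This proves (1), and hence $\rho(G_v)\le kL/r$.

**Step 2: attainment.** Split the coordinates into $L$ blocks of size $q=d/L$, and let the seed choose a block uniformly. Let $f(x)=Hx_\omega$, where $H$ is a private, uniformly distributed $k\times q$ matrix with orthonormal rows. Take $M=H'H^\top$.

Since $\mathbb EH^\top H=(k/q)I$, for $y=z-z^\circ$ we have
$$\mathbb E\big[|\Delta'|^2\mid\omega\big]=\frac kq|y_\omega|^2,\qquad \mathbb E\big[|\Delta'-M\Delta|^2\mid\omega\big]=\frac kq\Big(1-\frac kq\Big)|y_\omega|^2.$$
Averaging over $\omega$ gives $R^2=k/q=kL/d$ for every pair and every $G$. ∎

### A.2 Proof of Theorem 3.3

**Step 1: the surfaces.** Let $\Omega\subset\mathbb C$ be a closed disc with $r$ small, disjoint open discs removed, centred at $a_1,\dots,a_r$. Define
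$$\Sigma=\Big\{(w,t)\in\Omega\times(S^1)^r:\ t_i^2=\frac{w-a_i}{|w-a_i|}\text{ for all }i\Big\}.$$
This is a $2^r$-sheeted cover of $\Omega$. It is connected, because a loop around the $i$-th hole reverses $t_i$ alone. Give it the normalized lift of Lebesgue measure.

Let $q=\lfloor(d-2)/2\rfloor$. For unit vectors $v_1,\dots,v_r\in\mathbb C^q$, put
$$g_v(w,t)=\Big(w,\ \sum_i3^it_iv_i\Big)\in\mathbb C\times\mathbb C^q\subseteq\mathbb R^d.$$
The first coordinate makes $g_v$ an immersion. It is injective because $3^i>\sum_{j<i}3^j$. So it is an embedding. Its image law $G_v$ does not change when $v_i$ is reversed.

**Step 2: uncorrelated coefficients.** Fix $(w,t)\in\Sigma$. For $\varepsilon\in\{\pm1\}^r$, let $z_\varepsilon=g_v(w,\varepsilon t)$, with the product taken coordinatewise. For nonempty $T\subseteq\{1,\dots,r\}$, write $\varepsilon_T=\prod_{i\in T}\varepsilon_i$ and
$$D_T=2^{-r}\sum_\varepsilon\varepsilon_T\,\bar f(z_\varepsilon).$$

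For $T\neq T'$, the function $\mathbb E_v\langle D_T,D_{T'}\rangle$ is odd in $v_i$ for $i\in T\triangle T'$, and even otherwise. There are $\binom{2^r-1}{2}\le d-4\le2q-1$ such functions. By Lemma A.1, they all vanish at some $v$.

**Step 3: a bad pair.** Fix an alignment $M$. Call $T$ *explained* if
$$\mathbb E|D'_T-MD_T|^2<(1-kL/r)\,\mathbb E|D'_T|^2.$$
By Lemma A.2, fewer than $r$ sets are explained. Linear algebra over $\mathbb F_2$ therefore gives $\eta\in\{\pm1\}^r$, not identically $1$, with $\eta_T=1$ for every explained $T$.

For any vector-valued function $F$ on $\{\pm1\}^r$, Parseval's identity gives
$$2^{-r}\sum_\varepsilon|F(\varepsilon)-F(\eta\varepsilon)|^2=4\sum_{T:\,\eta_T=-1}|\hat F(T)|^2.$$
Apply this to $\bar f'(z_\varepsilon)$ and to $\bar f'(z_\varepsilon)-M\bar f(z_\varepsilon)$, and take expectations. Only unexplained sets occur on the right. Hence
$$\mathbb E|\Delta'-M\Delta|^2\ge(1-kL/r)\,\mathbb E|\Delta'|^2$$
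on average over the pairs $(z_\varepsilon,z_{\eta\varepsilon})$, and so for at least one of them. That pair has $R^2\le kL/r$. ∎

### A.3 Proof of Theorem 3.5

**Step 1: a Lipschitz summary of each encoder.** Fix $f$. Put $\delta(v)=\{\bar f(3v)-\bar f(-3v)\}/2$, and let $\sigma_\pm^2$ be the total variances of $f$ within the two classes. Then
$$\operatorname{sd}_v(f)^2=|\delta(v)|^2+\frac{\sigma_+^2+\sigma_-^2}{2},\qquad S=\frac{\langle\delta(v),\delta'(v)\rangle}{\operatorname{sd}_v(f)\operatorname{sd}_v(f')}.$$
Let $V_f=\{v:|\delta(v)|\ge\operatorname{sd}_v(f)/2>0\}$. This set is closed and symmetric.

Take $v,v^\circ\in V_f$ with $t=|v-v^\circ|\le1/3$. The $\chi^2$-divergence between $\mathcal N(3v^\circ,I)$ and $\mathcal N(3v,I)$ is $e^{9t^2}-1\le16t^2$. By Cauchy–Schwarz,
$$|\delta(v^\circ)-\delta(v)|\le2t(\sigma_++\sigma_-)\le4t\operatorname{sd}_v(f)\le8t|\delta(v)|.$$
So the values of $\delta/|\delta|$ at the two points differ by at most $16t$. The same bound is trivial for $t>1/3$.

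Extend each coordinate of $\delta/|\delta|$ from $V_f$ to the sphere by McShane's formula. Then take the odd part and project onto the unit ball. This gives an odd, $16\sqrt k$-Lipschitz map $u_f$ with $|u_f|\le1$, equal to $\delta/|\delta|$ on $V_f$. If $V_f$ is empty, set $u_f=0$.

Since $|\delta|\le\operatorname{sd}$ for both encoders, $S\ge1/2$ implies that $v\in V_f\cap V_{f'}$ and $\langle u_f(v),u_{f'}(v)\rangle\ge1/2$.

**Step 2: averaging over a run.** Define $\mu_\omega(v)=\mathbb E_v[u_f(v)\mid\omega]$. This map is odd, because $v$ and $-v$ give the same sample law. By convexity of relative entropy and Pinsker's inequality, the sample laws at $v$ and $v^\circ$ are within $\frac32\sqrt n\,|v-v^\circ|$ in total variation. So $\mu_\omega$ is $(16\sqrt k+3\sqrt n)$-Lipschitz.

Let $p_\omega(v)=\mathbb P_v(S<1/2\mid\omega)$. The runs are independent given $\omega$, so
$$|\mu_\omega(v)|^2=\mathbb E_v[\langle u_f(v),u_{f'}(v)\rangle\mid\omega]\ge\tfrac12\{1-p_\omega(v)\}-p_\omega(v).$$
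Therefore
$$p_\omega(v)\ge\frac{1-2|\mu_\omega(v)|^2}{3}. \tag{4}$$

**Step 3: the two bounds.** For finite $L$, take the $J=\min\{L,\lfloor(d-1)/k\rfloor\}$ most likely seeds. Their total probability is at least $J/L$. By the Borsuk–Ulam theorem, their maps $\mu_\omega$ have a common zero. There, (4) gives a failure probability of at least $J/(3L)$. The first bound follows from $\lfloor(d-1)/k\rfloor\ge d/(2k)$.

For any seed, Lemma A.3 shows that $|\mu_\omega|\le1/2$ on a fraction at least $c_k\min\{1,(d/n)^{k/2}\}$ of the sphere. On that set, (4) gives $p_\omega\ge1/6$. Averaging over $v$ and $\omega$ proves the second bound. ∎

### A.4 Proof of Proposition 3.6

Let $F$ be the space of $m$-tuples of distinct points of $\mathbb R^d$, and let
$$E=\Big\{(y_1,\dots,y_m)\in(\mathbb R^{d-1})^m:\ \sum_cy_c=0\Big\}.$$
We use two results of Blagojević and Ziegler [2014]. The space $F$ retracts onto a compact subset, equivariantly under permutations. A continuous equivariant map from $F$ to the unit sphere of $E$ exists if and only if $m$ is not a prime power.

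(a) Rescale the compact retract so that all distances are at least $2s$. For a configuration $z$ in it, put $y_c=\{\bar f(z_c)-\mathbb Ef(X)\}/\operatorname{sd}(f)$, padded with zeros to length $d-1$. Put $y_c=0$ if $f$ is almost everywhere constant.

For fixed $f$, these vectors are continuous in $z$ and bounded by $\sqrt m$. So $z\mapsto(\mathbb E_zy_c)_c$ is a continuous equivariant map into $E$. It must vanish somewhere, since otherwise normalizing it and composing with the retraction would give a forbidden map. At a zero, independence of the runs gives
$$\mathbb ES=m^{-1}\sum_c|\mathbb E_zy_c|^2=0.$$

(b) Let $y$ be a continuous equivariant map from $F$ to the unit sphere of $E$. On a compact family, the centres can be estimated uniformly consistently up to order, for example by minimum distance between characteristic functions. Let $\hat z$ be such an estimate. Map $x$ to $y_c(\hat z)$, where $\hat z_c$ is the nearest estimated centre.

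By equivariance, this encoder does not depend on the ordering, apart from ties of probability zero. Its misclassification probability is at most $me^{-s^2/2}+o_P(1)$. By uniform continuity of $y$ near the compact family, each run is within $L^2$ distance $2\sqrt m\,e^{-s^2/4}+o_P(1)$ of the variable that equals $y_c(z)$ on class $c$. That variable is centred and has standard deviation $m^{-1/2}$. The claim follows for large $s$. ∎

### A.5 Proof of Theorem 4.1

We may assume $n\ge d$. Choose signs so that $\langle\hat v,v\rangle\ge0$ and $\langle\hat v',v\rangle\ge0$. We have $\mathbb EXX^\top=I+9vv^\top$. Sub-Gaussian covariance concentration and the Davis–Kahan theorem [Vershynin, 2018, Sections 4.5–4.7] give
$$\mathbb E|\hat v-v|^k\le C_k(d/n)^{k/2}. \tag{5}$$

Suppose that $\hat v$ and $\hat v'$ are within $1/2$ of $v$. Then $\langle\hat v,v\rangle\ge7/8$, so $\mathbb E[U\operatorname{sign}\langle\hat v,X\rangle]\ge0.99$, and likewise for $\hat v'$. Suppose also that $B$ lies outside
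$$\mathcal B(\hat v,\hat v')=\{B:\ |B\hat v|\le2|B(\hat v-\hat v')|\}.$$
Then the angle between $B\hat v$ and $B\hat v'$ is less than $\pi/6$, and $S\ge0.99^2\cos(\pi/6)>1/2$. By (5) and Markov's inequality, it remains to bound the probability that $B\in\mathcal B(\hat v,\hat v')$.

First let $B$ be Gaussian. Fix unit vectors $a,a'$ with $t=|a-a'|\le1/2$. Write $a-a'=(t^2/2)a+t_1w$, where $w\perp a$ is a unit vector and $0\le t_1\le t$. The event $B\in\mathcal B(a,a')$ implies $(1-t^2)|Ba|\le2t|Bw|$. The vectors $Ba$ and $Bw$ are independent and standard normal in $\mathbb R^k$. Hence
$$\mathbb P\{B\in\mathcal B(a,a')\}\le C_k|a-a'|^k,$$
and this is trivial for $t>1/2$. Conditioning on the samples and using (5) proves the Gaussian case.

The sets $\mathcal B(a,a')$ are defined by one quadratic inequality in $2d$ parameters. They therefore have VC dimension at most $Cd$ [Goldberg and Jerrum, 1995]. Draw $L$ independent Gaussian matrices. By the relative VC inequality [Boucheron et al., 2005, Section 5.1], with positive probability,
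$$\frac1L\#\{l:B_l\in\mathcal B(a,a')\}\le2\,\mathbb P\{B\in\mathcal B(a,a')\}+C\,\frac{d\log(2L)}L\quad\text{for all }a,a'.$$
Fix such matrices and use (5) again. ∎

### A.6 Proof of Proposition 4.2

Let $\Psi(y)=\max_{\theta}\{\langle y,\theta\rangle-\mathcal L_G(\theta)\}$. This function is convex, and every maximizer is a subgradient. Differentiability almost everywhere gives uniqueness.

At $y=\sigma b$, the point $\hat\theta$ attains the maximum up to $\gamma=2\sup|\mathcal L_n-\mathcal L_G|$. Let $b^\circ$ be an independent copy of $b$, and let $t>0$. Then
$$\Psi(\sigma b+tb^\circ)\ge\Psi(\sigma b)-\gamma+t\max\{\langle b^\circ,\hat\theta\rangle,\langle b^\circ,\theta_G(b)\rangle\}.$$
The last maximum has conditional mean $|\hat\theta-\theta_G(b)|/\sqrt{2\pi}$.

Also, $\sigma b+tb^\circ$ has the law of $\sqrt{\sigma^2+t^2}\,b$. Thus
$$\mathbb E\Psi(\sigma b+tb^\circ)-\mathbb E\Psi(\sigma b)\le\big(\sqrt{\sigma^2+t^2}-\sigma\big)W\le\frac{t^2W}{2\sigma}.$$
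Combining the two displays gives
$$\mathbb E|\hat\theta-\theta_G(b)|\le\sqrt{2\pi}\Big(\frac{2\epsilon_n}t+\frac{tW}{2\sigma}\Big).$$
Optimizing over $t$ proves the first bound.

For a fixed minimizer $\theta^*$ of $\mathcal L_G$, we have $\mathcal L_G(\hat\theta)\le\mathcal L_G(\theta^*)+\gamma+\sigma\langle b,\hat\theta-\theta^*\rangle$. Taking expectations proves the second. ∎

### A.7 Proof of Corollary 6.1

With $\delta$ as in Section A.3, the map $v\mapsto\mathbb E_v\delta(v)\in\mathbb R^k$ is continuous and odd. It therefore vanishes at some $v$. Given both sites' outputs,
$$\mathbb E[U\{U-h'(f(X))\}]=1-\langle w',\delta(v)\rangle.$$
The sites are independent, so the right side has mean $1$. The claim follows from Cauchy–Schwarz and $U^2=1$. ∎

### A.8 Supporting lemmas

**Lemma A.1.** *Let $T_1,\dots,T_N$ be nonempty subsets of $\{1,\dots,r\}$, with repetitions allowed. Suppose that each index is the largest element of at most $q-1$ of them. Let $h_j:(S^{q-1})^r\to\mathbb R$ be continuous, odd in $v_i$ for $i\in T_j$, and even in the other variables. Then $h_1,\dots,h_N$ have a common zero.*

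*Proof.* Let $\ell_i$ be the tautological line bundle of the $i$-th factor of $(\mathbb{RP}^{q-1})^r$. The functions $h_j$ form a section of $\bigoplus_j\bigotimes_{i\in T_j}\ell_i$. The top Stiefel–Whitney class of this bundle is
$$\prod_j\sum_{i\in T_j}x_i\ \in\ \mathbb F_2[x_1,\dots,x_r]/(x_1^q,\dots,x_r^q).$$
In the lexicographic order with $x_r>\dots>x_1$, the leading monomial of the product is $\prod_jx_{\max T_j}$. It has coefficient one, and all its exponents are below $q$. So the class is nonzero, and every section vanishes somewhere. ∎

**Lemma A.2.** *Let $D$ and $D'$ be random matrices with $r$ columns, independent given a seed with $L$ values. Suppose that $D$ has $K$ rows, and that $\mathbb ED'^\top D'$ is diagonal with positive diagonal entries. Then, for every random matrix $M$,*
$$\sum_{i=1}^r\Big(1-\frac{\mathbb E|D'_i-MD_i|^2}{\mathbb E|D'_i|^2}\Big)\le KL.$$

*Proof.* Rescale corresponding columns of both matrices so that $\mathbb ED'^\top D'=I$. The sum becomes $r-\mathbb E\|D'-MD\|_F^2$.

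Let $\Pi$ be the orthogonal projection onto the row space of $D$. Since $D(I-\Pi)=0$,
$$\|D'-MD\|_F^2\ge\|D'(I-\Pi)\|_F^2=\|D'\|_F^2-\operatorname{tr}(D'^\top D'\,\Pi).$$
The matrices $Q_l=\mathbb E[D'^\top D'\,\mathbf 1\{\omega=l\}]$ are positive semidefinite and sum to $I$, so $Q_l\preceq I$. By conditional independence, the sum in the lemma is at most
$$\sum_l\operatorname{tr}\big(Q_l\,\mathbb E[\Pi\mid\omega=l]\big)\le\sum_l\mathbb E[\operatorname{tr}\Pi\mid\omega=l]\le KL.\qquad∎$$

**Lemma A.3.** *Let $k<d$, and let $\mu:S^{d-1}\to\mathbb R^k$ be odd and $\Lambda$-Lipschitz. For uniformly distributed $v$,*
$$\mathbb P(|\mu(v)|\le1/2)\ge c_k\,(1+\Lambda/\sqrt d)^{-k}.$$

*Proof.* We first show that every odd Lipschitz map $\nu:S^k\to\mathbb R^k$ satisfies
$$\int_{S^k}\mathbf 1\{|\nu|\le1/2\}\,(1+\|\nabla\nu\|_F)^k\ge c_k. \tag{6}$$

Let $\mathcal Q$ be the Frobenius ball of radius $1/2$ in $\mathbb R^{k\times(k+1)}$. Let $\mathcal N=\{(x,Q_0)\in S^k\times\mathcal Q:Q_0x=0\}$. Both have dimension $k+k^2$. Define a Lipschitz map on $\mathcal N$ by
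$$\phi(x,Q_0)=\nu(x)x^\top+Q_0.$$

For each $Q\in\mathcal Q$, the Borsuk–Ulam theorem gives $x$ with $\nu(x)=Qx$. Then $|\nu(x)|\le1/2$ and $Q=\phi(x,Q(I-xx^\top))$. So the image of the part of $\mathcal N$ above $\{|\nu|\le1/2\}$ covers $\mathcal Q$.

On that part, $\phi$ is an isometry along the $k^2$ fibre directions. It stretches the other $k$ directions by at most $C(1+\|\nabla\nu\|_F)$. Its Jacobian is therefore at most $C_k(1+\|\nabla\nu\|_F)^k$. By rotation invariance, the volume of $\mathcal N$ projects to a multiple of surface measure on $S^k$. The area formula now gives (6).

Apply (6) to $\nu(x)=\mu(Ox)$, where $O$ is a uniformly random linear isometry from $\mathbb R^{k+1}$ into $\mathbb R^d$. For fixed $x$, the point $v=Ox$ is uniform, and $\mu$ is almost surely differentiable there.

Given $v$, the image of each unit tangent vector at $x$ is uniform on the unit sphere of $v^\perp$. Each of the $k^2$ entries of $\nabla\nu(x)$ is thus the inner product of such a vector with a fixed vector of norm at most $\Lambda$. Hence
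$$\mathbb E\big[(1+\|\nabla\nu(x)\|_F)^k\mid v\big]\le C_k(1+\Lambda/\sqrt d)^k.$$
Taking expectations in (6) and using Fubini's theorem completes the proof. ∎
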